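\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Acc}{Acc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\begin{document}
\title{The price of counting paths in automatic structure functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite automaton is a good model of a binary word of length $n$ if it accepts that word and little else. We may count accepted words, count accepting paths, or allow only deterministic automata. Kjos-Hanssen found short words on which these three modes disagree. We give nearly matching worst-case bounds for the disagreement between their structure functions.

Every word-counting model with $q\ge2$ states can be replaced by a deterministic one with $q^{O(1/\eps)}$ states, at a loss of $\eps n$ bits. For small $\eps$ and large $q$, path counting may need $q^{\Omega(1/(\eps\log(1/\eps)))}$ states to come this close to word counting, and determinism may need $q^{\Omega(1/\eps)}$ states to come this close to path counting.

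The difference between paths and words survives model selection. There are arbitrarily long words whose best word-counting model has a $p$-value $2^{-\Omega(n)}$ times that of the best path-counting model, with any number of states allowed.
\end{abstract}

\section{Introduction}

The automatic complexity of Shallit and Wang \cite{SW} measures a word by the size of an automaton that singles it out among the words of its length. Hyde and Kjos-Hanssen \cite{HK} developed the nondeterministic version. An automaton that accepts other words too can be viewed as a statistical model. This leads to the automatic structure function \cite{K15}, a computable counterpart of Kolmogorov's \cite{VV}.

In \cite{K16}, Kjos-Hanssen pointed out a choice that has to be made. Counting accepted words gives the best compression, while counting accepting paths is computationally easier. His computer searches found words of length at most $11$ on which this choice, or the choice of determinism, changes the structure function or the selected model. Here we ask how much can be lost.

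Words are binary and logarithms are to base $2$. An automaton has one initial state, one accept state and no empty transitions. A deterministic automaton need not be total. A path is a sequence of labeled transitions.

\begin{df}[\cite{K16}]
Let $\Acc_n^\omega(M)$ be the number of words of length $n$ accepted by $M$, and let $\Acc_n^\pi(M)$ be the number of its accepting paths of length $n$. Let $\Acc_n^\delta(M)$ be $\Acc_n^\omega(M)$ if $M$ is deterministic, and $\infty$ otherwise. For a \emph{mode} $\mu\in\{\omega,\pi,\delta\}$ and a word $x$ of length $n$, the \emph{structure function} and its dual are
\begin{align*}
h_x^\mu(k)&=\min\{\lceil\log\Acc_n^\mu(M)\rceil : M\text{ accepts }x\text{ and has at most }k\text{ states}\},\\
h_x^{*\mu}(m)&=\min\{k:h_x^\mu(k)\le m\}.
\end{align*}
\end{df}

Thus $h_x^\omega\le h_x^\pi\le h_x^\delta\le n$. Up to renaming states and adding isolated ones, there are at most $2^{3k^2}$ automata with at most $k$ states.

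\begin{df}[\cite{K16}]
Let $U_n^\mu(k,m)=\{y\in\{0,1\}^n:h_y^\mu(k)\le m\}$. An automaton $M$ with $k$ states and $\lceil\log\Acc_n^\mu(M)\rceil=m$ has \emph{$p$-value} $2^{-n}\abs{U_n^\mu(k,m)}$. An \emph{optimal model} for $x$ has the least $p$-value among automata accepting $x$. We denote that value by
\[
p^\mu(x)=\min_{k\ge1}\,2^{-n}\abs{U_n^\mu(k,h_x^\mu(k))}.
\]
\end{df}

Our main results are the following, where $n=\abs x$ and $c,C>0$ are absolute constants.
\begin{itemize}
\item Theorem \ref{upper}: for all $x$ and all $k,q\ge2$,
\[
h_x^\delta(k)\le h_x^\omega(q)+Cn\frac{\log q}{\log k}.
\]
So with $q^t$ states, any mode comes within $O(n/t)$ bits of what any other mode does with $q$ states.
\item Theorem \ref{paths}: if $t\ge2$ and $q\ge t^{600}$, there are arbitrarily long $x$ with
\[
h_x^\pi(q^t)\ge h_x^\omega(q)+\frac{cn}{t\log t}.
\]
In particular, $h_x^{*\pi}(m)$ can be exponential in a power of $h_x^{*\omega}(m)$.
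\item Theorem \ref{pvalue}: there are arbitrarily long $x$ with $p^\omega(x)\le2^{-cn}p^\pi(x)$. Since both values lie in $[2^{-n},1]$, this is best possible apart from $c$.
\item Theorem \ref{det}: if $t\ge2$ and $q\ge t^{600}$, there are arbitrarily long $x$ with $h_x^\delta(q^t)\ge h_x^\pi(q)+cn/t$.
\end{itemize}
We do not know whether the factor $\log t$ in Theorem \ref{paths} can be removed. Our examples have $m$ linear in $n$. The comparison of paths and words at $m=0$, raised in \cite{K16} and discussed in \cite{K23,CKKRS}, is a separate question that we do not address.

Lower bounds for automata of at most polynomial ambiguity are known from Leung \cite{Leung}, Hromkovi\v c and Schnitger \cite{HS}, and G\"o\"os, Kiefer and Yuan \cite{GKY}. They concern automata recognizing a prescribed language. Our competing automaton only has to accept the one word $x$, may be chosen after $x$, and may be exponentially ambiguous.

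The closest precedent for Theorems \ref{upper} and \ref{det} is due to Sharan, Kakade, Liang and Valiant \cite{SKLV}. They show that a window of order $(\log q)/\eps$ letters is sufficient, and in general necessary, to predict a $q$-state hidden Markov model with average relative entropy $\eps$. Our versions concern individual words and arbitrary deterministic automata. Comparing finite-state machines with block codes goes back to Ziv and Lempel \cite{ZL}. Other borrowed techniques are credited where they are used.

\section{Structure functions}\label{structure}

We begin with the upper bound.

\begin{thm}\label{upper}
There is a constant $C$ such that for all words $x$ of length $n$ and all integers $k,q\ge2$,
\[
h_x^\delta(k)\le h_x^\omega(q)+Cn\frac{\log q}{\log k}.
\]
\end{thm}
\begin{proof}
Since $h_x^\delta\le n$, we may assume that $k$ is large and $k\ge q^4$. Since $h_x^\delta(n+1)=0$, we may assume $n\ge k$. Put $b=\lfloor\frac12\log k\rfloor$ and $N=\lfloor n/b\rfloor\ge q$, and write $x=w_1\cdots w_Nw'$ with $\abs{w_i}=b$.

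Let $M$ witness $m=h_x^\omega(q)$, and let $v_0,\dots,v_N$ be the states at the block boundaries on a path accepting $x$. For two of these states $v,v'$, let $D(v,v')$ be the set of words of length $b$ leading from $v$ to $v'$. If it is nonempty, draw an arc from $v$ to $v'$ of weight $\log\abs{D(v,v')}\in[0,b]$. In this digraph, every walk of length $N$ from $v_0$ to $v_N$ has weight at most $m$.

Let $\lambda$ be the largest mean weight of a simple cycle, attained by a cycle of length $d\le q$ through $v_i$. A walk of length at least $dq$ contains a closed subwalk whose length is a positive multiple of $d$. Delete such subwalks from $v_0\dots v_i$ and from $v_i\dots v_N$ until both are shorter than $q^2$. Then restore the length $N$ by going around the cycle. This shows
\[
\lambda N\le m+2q^2b.
\]
Also, any walk of length $j$ splits into simple cycles and a simple path, so it has weight at most $\lambda j+qb$.

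For $w\in\{0,1\}^b$, let $\kappa(w)$ be the least $\lceil\log\abs{D(v,v')}\rceil$ with $w\in D(v,v')$, or $\infty$ if there is none. Then $\sum_w2^{-\kappa(w)}\le q^2$. With $\beta=\lceil\lambda\rceil+1$, the sum of $\kappa$ over any $j$ consecutive blocks of $x$ is at most $\beta j+qb$.

Our deterministic automaton stores the unfinished block and a counter $z\in\{0,\dots,qb\}$, initially $0$. On finishing a block $w$ it replaces $z$ by $\max(0,z+\kappa(w)-\beta)$. The transition is omitted if this exceeds $qb$. There are at most $2^b(qb+1)\le k$ states. The counter never overflows on $x$, and we accept in the state reached by $x$.

Every accepted word of length $n$ has the form $y_1\cdots y_Nw'$ with $\sum_i\kappa(y_i)\le\beta N+qb$. There are at most $2^{\beta N+qb}q^{2N}$ such words. Hence
\[
h_x^\delta(k)\le m+2q^2b+qb+2N+2N\log q+1,
\]
and $q^2b\le\sqrt k\log k=O(n/\log k)$.
\end{proof}

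For the lower bounds we use a larger class of models. As usual, $H$ denotes Shannon entropy and $I$ mutual information.

\begin{df}
A \emph{$K$-state source of length $n$} has at most $K$ states and starts in a fixed one. At each time $i=1,\dots,n$ it draws an output bit and a next state from a joint distribution depending only on $i$ and the current state. A \emph{run} is the resulting sequence of bits and states. The source \emph{codes $x$ in $m$ bits} if some run with output $x$ has probability at least $2^{-m}$.
\end{df}

The uniform distribution on the accepting paths of length $n$ of an automaton is a source: choose each transition with probability proportional to its number of completions. If there are at most $2^m$ such paths, this source codes every accepted word of length $n$ in $m$ bits.

\begin{lem}\label{cut}
Let $u=X_1Y_1\cdots X_NY_N$ be a random word, cut at fixed positions. Suppose a source codes every value of $u$ in $m$ bits, and fix a witnessing run for each value. If $W_i$ is the state of this run between $X_i$ and $Y_i$, then
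\[
m\ge H(u)+\sum_{i=1}^N I(X_i;Y_i\mid W_i).
\]
\end{lem}
\begin{proof}
Cut the run into the corresponding pieces $P_1,\dots,P_{2N}$, and let $S_j$ be the state from which $P_j$ starts. The source gives the run a probability of the form $\prod_jQ_j(P_j\mid S_j)$. Taking the expected logarithm and using Gibbs' inequality, we get $m\ge\sum_jH(P_j\mid S_j)$. Since $P_{<j}$ determines $S_j$,
\[
H(P_j\mid S_j)=H(P_j\mid P_{<j})+I(P_{<j};P_j\mid S_j).
\]
The first terms sum to $H(u)$. The second term is nonnegative, and for $j=2i$ it is at least $I(X_i;Y_i\mid W_i)$.
\end{proof}

We now construct the hard words. Let $s=2^\sigma\ge2^{20}$, and identify $V=\mathbb F_s^{12}$ with $\{0,1\}^{12\sigma}$. For $a,b\in V^J$, let $Z(a,b)$ be the number of indices $j$ with $\langle a_j,b_j\rangle=0$. A pair $(a,b)\in V^s\times V^s$ occupies $\ell=24s\sigma$ bits. Among these pairs, put
\[
E=\{(a,b):Z(a,b)=1\},\qquad F=\{(a,b):Z(a,b)\ge1\}.
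\]
For a random pair, $Z$ is nearly Poisson with mean $1$. An automaton that guesses a vanishing inner product therefore accepts about $(1-1/e)2^\ell$ words along about $2^\ell$ paths. We shall use $E$ to show that even much larger automata recover little of this difference.

The next proof adapts the blockwise density method for inner products of G\"o\"os, Lovett, Meka, Watson and Zuckerman \cite{GLMWZ} and Kothari, Meka and Raghavendra \cite{KMR}.

\begin{lem}\label{gadget}
We have $\abs E\ge2^{\ell-1.45}$ and $\abs F\le2^{\ell-0.6}$. Every random pair $(X,Y)$ with values in $E$ satisfies
\[
I(X;Y)\ge1.44-\frac{96}{\ell}\bigl(\ell-H(X,Y)\bigr).
\]
\end{lem}
\begin{proof}
Let $J\le s$. Call a random $X\in V^J$ \emph{dense} if $\Pr(X_G=\alpha)\le s^{-9\abs G}$ for all sets of indices $G$ and all $\alpha\in V^G$.

Suppose $X,Y$ are independent and dense. Let $\chi$ be a nontrivial additive character of $\mathbb F_s$, and let $\xi\in\mathbb F_s^J$ have support $G\ne\emptyset$. The matrix with entries $\chi(\sum_{j\in G}\xi_j\langle a_j,b_j\rangle)$, for $a,b\in V^G$, has orthogonal rows and operator norm $s^{6\abs G}$. The probability vectors of $X_G$ and $Y_G$ have Euclidean norm at most $s^{-9\abs G/2}$. Therefore
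\[
\Bigl|\mathbb E\,\chi\Bigl(\sum_j\xi_j\langle X_j,Y_j\rangle\Bigr)\Bigr|\le s^{-3\abs G}.
\]
The sum of these bounds over $\xi\ne0$ is at most $(1+s^{-2})^s-1\le2/s$. By Fourier inversion, each value of $Z(X,Y)$ has probability within a factor $1\pm2/s$ of its probability under the binomial law with parameters $J$ and $1/s$. Uniform variables are dense, so the bounds on $\abs E$ and $\abs F$ follow.

Next let $X,Y\in V^J$ be any independent variables, with \emph{deficiency} $D=24\sigma J-H(X)-H(Y)$. We claim that for every integer $i\le1$,
\begin{equation}\label{product}
\Pr(Z(X,Y)=i)\le\frac1e+\frac{4+(s-J)+D/\sigma}{s}.
\end{equation}
We use induction on $J$ and, for fixed $J$, on the total size of the two supports. If both variables are dense, which includes the case $J=0$, the probability is at most
\[
(1+2/s)(1-1/s)^{J-1}\le e^{-J/s}+\frac4s\le\frac1e+\frac{4+s-J}{s}.
\]
Otherwise we may assume $p=\Pr(X_G=\alpha)>s^{-9\abs G}$, where necessarily $G\ne\emptyset$. Partition the probability space into the event $X_G\ne\alpha$ and the events $X_G=\alpha$, $Y_G=\beta$, ignoring null events. On each part, $X$ and $Y$ remain independent. On the first part, the support of $X$ is smaller. On the others, delete the coordinates in $G$ and replace $i$ by $i-Z(\alpha,\beta)$. The induction hypothesis applies to every part.

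On average over the parts, $s-J$ increases by $p\abs G$. The contribution of $Y$ to the deficiency does not increase on average, because $H(Y\mid Y_G)\ge H(Y)-12\sigma\abs G$. The event $X_G=\alpha$ has entropy at most $p\log(e/p)\le p(9\sigma\abs G+2)$. So the contribution of $X$ decreases on average by at least
\[
12\sigma p\abs G-p(9\sigma\abs G+2)\ge\sigma p\abs G.
\]
Averaging proves \eqref{product}.

Finally, let $(X,Y)$ take values in $E$. The product of its marginals has deficiency $D\le\ell-H(X,Y)$. By \eqref{product}, this product gives $E$ probability at most $1/e+\theta$, where $\theta=4/s+24D/\ell$. The data processing inequality for relative entropy yields
\[
I(X;Y)\ge-\log(1/e+\theta)\ge\log e-4\theta\ge1.44-96D/\ell.\qedhere
\]
\end{proof}

For $r,N\ge1$, let $E^{r,N}$ be the set of concatenations of $N$ blocks of the form
\[
a^1\cdots a^r\,b^1\cdots b^r,\qquad (a^j,b^j)\in E\text{ for all }j.
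\]
Define $F^{r,N}\supseteq E^{r,N}$ in the same way. These words consist of $g=rN$ pairs and have length $g\ell$.

\begin{lem}\label{flower}
There is an automaton with at most $r\ell s^{25r}\le s^{27r}$ states whose accepted words of length $g\ell$ are exactly those in $F^{r,N}$. There are at most $2^{g\ell-0.6g}$ of them.
\end{lem}
\begin{proof}
For each $j\le r$ choose an index $i_j\le s$ and orthogonal vectors $\alpha_j,\beta_j\in V$. There are at most $s^{25r}$ choices. For each choice, attach a cycle of length $r\ell$ to a common initial and accept state. The cycle checks that $a^j_{i_j}=\alpha_j$ and $b^j_{i_j}=\beta_j$ for all $j$, and allows both letters at the remaining positions. The count follows from Lemma \ref{gadget}.
\end{proof}

\begin{lem}\label{hard}
Suppose $\log K\le r\ell/10^4$. Given at most $2^{g/100}$ sources of length $g\ell$ with $K$ states, there is a word in $E^{r,N}$ that none of them codes in $g\ell-g/10$ bits.
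\end{lem}
\begin{proof}
Otherwise one source codes at least $2^{g\ell-1.46g}$ words of $E^{r,N}$ in that many bits. Let $u$ be uniform on these words. Let $X_i,Y_i$ be the halves of its $i$th block, and let $W_i$ be as in Lemma \ref{cut}. Write $X_i=a^1\cdots a^r$ and $Y_i=b^1\cdots b^r$. By the chain rule, and Lemma \ref{gadget} applied to each conditional distribution,
\begin{align*}
I(X_i;Y_i\mid W_i)&\ge\sum_{j=1}^rI(a^j;b^j\mid W_i,a^{<j},b^{<j})\\
&\ge1.44r-\frac{96}\ell\bigl(r\ell-H(X_i,Y_i\mid W_i)\bigr).
\end{align*}
Since $\sum_iH(X_i,Y_i\mid W_i)\ge H(u)-N\log K$, it follows that
\[
\sum_iI(X_i;Y_i\mid W_i)\ge1.44g-\frac{96}\ell(1.46g+N\log K)\ge1.43g.
\]
Lemma \ref{cut} now gives $g\ell-g/10\ge g\ell-0.03g$, a contradiction.
\end{proof}

\begin{thm}\label{paths}
There is a $c>0$ such that for all $t\ge2$ and all integers $q\ge t^{600}$, there are arbitrarily long words $x$ with
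\[
h_x^\pi(q^t)\ge h_x^\omega(q)+\frac{c\abs x}{t\log t}.
\]
\end{thm}
\begin{proof}
Let $s=2^\sigma$ be the least power of $2$ with $s\ge2^{20}t$. Then $s\le t^{22}$, so $r=\lfloor\log q/(27\sigma)\rfloor\ge1$. Also $t\log q\le54tr\sigma\le r\ell/10^4$.

For large $N$, there are at most $2^{g/100}$ automata with at most $q^t$ states. By Lemma \ref{hard}, some $x\in E^{r,N}$ has $h_x^\pi(q^t)>g\ell-0.1g$. By Lemma \ref{flower}, $h_x^\omega(q)\le g\ell-0.6g+1$. It remains to note that $g=\abs x/\ell$ and $\ell=O(t\log t)$.
\end{proof}

The subset construction gives $h_x^{*\pi}(m)\le2^{h_x^{*\omega}(m)}$. Taking $t=q^{1/600}$ in Theorem \ref{paths} gives a bound in the other direction.

\begin{cor}
For every large $q$ there are $x$ and $m$ with $h_x^{*\omega}(m)\le q$ and $h_x^{*\pi}(m)>2^{q^{1/600}}$.
\end{cor}

\section{Model selection}

Theorem \ref{upper} limits the advantage in $p$-value that a small word-counting model can have.

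\begin{cor}
Let $\abs x=n\ge2$ and $q\ge2$. If $x$ has an optimal word-counting model with at most $q$ states, then in every mode $\mu$,
\[
p^\mu(x)\le2^{O(n\log q/\log n)}\,p^\omega(x).
\]
\end{cor}
\begin{proof}
Let $m=h_x^\omega(q)$. The words accepted by the optimal model show that $p^\omega(x)\ge2^{m-1-n}$. For $k=\lceil n^{1/3}\rceil$, counting automata gives $p^\mu(x)\le2^{3k^2+h_x^\delta(k)-n}$. Apply Theorem \ref{upper}.
\end{proof}

So an exponential advantage requires $n^{\Omega(1)}$ states. It also requires control of path-counting models that are large enough to memorize $x$, and these are too numerous for Lemma \ref{hard}. We shall show that whatever such a model gains by memorizing is paid for in its $p$-value.

Throughout this section $s=2^{20}$, so that $\ell$ is an absolute constant. We choose a small $\eta>0$, then an even integer $T$ that is large in terms of $\eta$, and then any $r$ that is large in terms of both. Constants in $O(\cdot)$ are absolute. Put
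\[
N=s^{100r},\qquad g=rN,\qquad d=g\ell,\qquad n=Td,
\]
so that $\log n\le101r\sigma$. For integers $2\le k\le d$, put
\[
\rho(k)=\max\Bigl(1,\frac{\log k}{\log(n/k)}\Bigr).
\]

\begin{lem}\label{many}
There is a $k_0$, depending only on $\eta$ and $T$, with the following property. If $k_0\le k\le d$, $d/2\le d'\le d$, and $m$ is an integer with $\rho(k)m\ge d'$, then
\[
\abs{U_n^\pi(k,m)}\ge2^{(1-2\eta)d'}.
\]
\end{lem}
\begin{proof}
Let $\Lambda=\lceil(1+\eta)n\log k/d'\rceil$, so that $\log k\le\Lambda=O(T\log k)$. Let $J=2^j$ be the largest power of $2$ with $J\Lambda<k$, and let $P=\lceil n/\Lambda\rceil$. Take the first $P$ terms $w_1,\dots,w_P$ of any concatenation of orderings of $\{0,1\}^j$. Let $y$ be the prefix of length $n$ of
\[
w_10^{\Lambda-j}\cdots w_P0^{\Lambda-j}.
\]
The word $y$ determines $w_1,\dots,w_{P-1}$. For $i\le J$ we have $J(J-1)\cdots(J-i+1)\ge(J!)^{i/J}\ge(J/e)^i$. Hence the logarithm of the number of words $y$ is at least
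\[
(P-1)\log(J/e)\ge(n/\Lambda-1)\bigl(\log k-\log(2e\Lambda)\bigr)\ge(1-2\eta)d'.
\]

To accept $y$, use a chain of $\Lambda$ states for each $w\in\{0,1\}^j$. Entering and traversing this chain reads $w0^{\Lambda-j}$. A separate initial state leads into the chain of $w_1$, and the end of the chain of $w_i$ leads into that of $w_{i+1}$. We accept where the intended path for $y$ ends. There are $J\Lambda+1\le k$ states.

A path of length $n$ has a choice at no more than $n/\Lambda$ times. Each time it has at most $\min(J,\lceil P/J\rceil)\le\min(k,5n/k)$ options. Since $n/k\ge T$ is large, the logarithm of the number of paths is at most
\[
\frac n\Lambda\cdot\frac{(1+\eta)\log k}{\rho(k)}\le\frac{d'}{\rho(k)}\le m.\qedhere
\]
\end{proof}

We now dilute our hard words. Let $\tau$ be the prefix of length $Tr\ell$ of the Thue--Morse word. For $u\in\{0,1\}^d$, let $\hat u$ be obtained from $\tau^N$ by overwriting positions $T,2T,\dots,n$ with the letters of $u$.

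The odd positions of $\tau$ are untouched. They again spell a prefix of the Thue--Morse word, which is cube-free \cite[Chapter 2]{Loth}. A sixth power $(w^2)^3$ inside one overwritten copy of $\tau$ would give a cube in these positions. A factor of $\hat u$ of length at most $\abs\tau$ meets at most two copies, so it contains no twelfth power.

\begin{lem}\label{forget}
There is a family of $2^{O(\eta d)}$ sources of length $d$ with $n^2$ states that has the following property. Suppose $u\in\{0,1\}^d$, $n^{1/3}\le k\le d$, and $m=h_{\hat u}^\pi(k)$ satisfies $\rho(k)m\le d$. Then some source in the family codes $u$ in $\rho(k)m+O(\eta d)$ bits.
\end{lem}
\begin{proof}
Fix an automaton on the states $1,\dots,k$ witnessing $m$, and a path accepting $\hat u$. Put
\[
\rho=\rho(k),\qquad z=n/k\ge T,\qquad A=\lceil z^\eta\rceil,\qquad\lambda=\lceil\eta T\log n\rceil\le\abs\tau.
\]

\emph{Step 1: a small set of frequently visited states.}
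A \emph{window} is a set of times $\{i\lambda+1,\dots,(i+1)\lambda\}\subseteq\{1,\dots,n\}$. Call it \emph{crowded} if the path is in some one state at more than $A$ of these times. A crowded window contains $A$ consecutive first-return loops at that state. Among any twelve consecutive loops, two adjacent ones differ, as there is no twelfth power. Exchanging these two changes the path, because neither is a prefix of the other.

Exchanges in disjoint time intervals can be made independently. So each crowded window contributes at least $\lfloor A/12\rfloor\ge3\log z$ to $m$. On the other hand, $m\le d/\rho\le3d\log z/\log n$. Hence there are at most $d/\log n\le2\eta n/\lambda$ crowded windows.

Every other window sees at least $\lambda/A$ distinct states. Select states independently with probability $\min(1,A/(\eta\lambda))$. Each such window is missed with probability at most $e^{-1/\eta}\le\eta$. By Markov's inequality, there is a set $Q$ of states, including the initial state, that misses at most $5\eta n/\lambda$ windows in all and has
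\[
\abs Q\le\frac{4Ak}{\eta\lambda}.
\]

\emph{Step 2: segments.}
Cut the path into \emph{segments}, starting at time $0$. Each segment ends at the first visit to $Q$ that comes at least $\lambda$ steps after its start. An unfinished piece may be left over. The number of segments is $S\le n/\lambda\le d/(\eta\log n)$. A piece of length $j$ contains at least $j/\lambda-3$ missed windows. Summing over all pieces, including the leftover,
\begin{equation}\label{long}
\sum\max(0,j-3\lambda)\le5\eta n.
\end{equation}

Regard segments as paths in the automaton. Let $f_\gamma$ be the number of occurrences of the segment $\gamma$, and let $v(\gamma)$ be its first state. Let $f_v$ be the total number of occurrences of segments starting at $v$. Call $\gamma$ \emph{frequent} if $f_\gamma>\eta^{-2}$, and \emph{rare} otherwise. Put
\[
\Phi=\sum_{\gamma\text{ frequent}}f_\gamma\log\frac{f_{v(\gamma)}}{f_\gamma},\qquad R=\sum_{\gamma\text{ rare}}f_\gamma.
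\]

\emph{Step 3: counting paths.} We claim that
\begin{equation}\label{count}
\Phi+(1-2\eta)R\log k\le\rho m+O(\eta d).
\end{equation}
We use the last-exit argument of van Aardenne-Ehrenfest and de Bruijn \cite{AB}. For each state, list the segments leaving it in order of use. Rearrange each list, keeping its last entry in place. Starting from the initial state, always follow the first unused entry on the current list.

This walk can get stuck only at the state $v^*$ where the last original segment ends. At that point the unused entries enter and leave each state equally often. If a list is not exhausted, its last entry is unused, so the list at the end of that entry is not exhausted either. But following last entries leads to $v^*$, whose list is exhausted. So all entries are used, and appending the leftover gives an accepting path of length $n$.

The cutting rule recovers the lists from this path. Therefore $2^m\ge\prod_v(f_v-1)!/\prod_\gamma f_\gamma!$, where $v$ ranges over the states with $f_v\ge1$. Using $(f-1)!\ge(f/8)^f$ and $f!\le f^f$, we get
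\[
m+3S\ge\sum_\gamma f_\gamma\log\frac{f_{v(\gamma)}}{f_\gamma}.
\]
All terms are nonnegative, and $\rho S\le d/(\eta\log T)\le\eta d$. This proves \eqref{count} if $R\le\eta d/\log n$.

Otherwise, let $R_v$ count the occurrences of rare segments starting at $v$. By convexity, the rare terms sum to at least $\sum_vR_v\log(\eta^2R_v)\ge R\log(\eta^2R/\abs Q)$. Moreover,
\[
\frac{\eta^2R}{\abs Q}\ge\frac{\eta^5z}{4A}\ge z^{1-2\eta}.
\]
Since $\rho\ge1$ and $\rho\log z\ge\log k$, multiplying by $\rho$ gives \eqref{count}.

\emph{Step 4: forgetting the rare segments.}
We first define a source of length $n$. From a state $v$, it chooses a frequent segment $\gamma$ starting there with probability $f_\gamma/(2f_v)$. It then outputs the label of $\gamma$ and moves to its last state.

With the remaining probability, which is at least $1/2$, it improvises. It chooses a length $1\le j\le n$ with probability at least $1/(j(j+1))$, and a uniformly random target among the $k$ states. It then outputs $j$ letters and moves to the target. These letters are fair random bits at times divisible by $T$, and the letters of $\tau^N$ at other times. The source stops at time $n$. It needs at most $k+n+kn\le n^2$ states.

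Consider the run that follows our path, improvising the rare segments and the leftover. The frequent segments contribute at most $\Phi+S$ to the negative logarithm of its probability. An improvised piece of length $j$ contributes at most
\[
\log k+j/T+2+2\log(j+1).
\]
For $j\ge\lambda$ we have $2+2\log(j+1)\le\eta j/T$. Also $\lambda/T\le6\eta\log k$. By \eqref{long}, the total is at most
\[
\Phi+(1+18\eta)R\log k+O(\eta d).
\]
By \eqref{count} and $\rho m\le d$, this is at most $\rho m+O(\eta d)$. Now merge each group of $T$ steps into one, keeping only its last output bit. The resulting source has length $d$ and codes $u$ in as few bits.

It remains to count these sources. One is determined by $k$ and by the following data for each frequent $\gamma$: its endpoints, its length, $f_\gamma$, $f_{v(\gamma)}$, the time of one occurrence, and the letters of $u$ in that occurrence. This takes $O(\log n)+\abs\gamma/T$ bits per frequent segment. There are at most $\eta^2S\le\eta d/\log n$ distinct frequent segments, of total length at most $\eta^2n$. So $O(\eta d)$ bits suffice.
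\end{proof}

\begin{thm}\label{pvalue}
There is a $c>0$ such that there are arbitrarily long words $x$ with
\[
p^\omega(x)\le2^{-c\abs x}\,p^\pi(x).
\]
\end{thm}
\begin{proof}
Since $d=g\ell$, we can take $\eta$ so small that $2\eta d$ and both terms $O(\eta d)$ in Lemma \ref{forget} are at most $g/100$. We have $\log(n^2)\le202r\sigma\le r\ell/10^4$. By Lemmas \ref{hard} and \ref{forget}, there is a $u\in E^{r,N}$ such that $x=\hat u$ satisfies
\begin{equation}\label{profile}
\rho(k)\,h_x^\pi(k)\ge d-g/5
\end{equation}
for $k_1\le k\le d$, where $k_1=\lceil n^{1/3}\rceil$. As $\rho(k_1)=1$ and $h_x^\pi$ is nonincreasing, \eqref{profile} holds for $2\le k<k_1$ too.

Insert the letters of $\tau$ into the cycles of the automaton from Lemma \ref{flower}, so that it reads diluted words. The result has at most $Ts^{27r}\le k_1$ states. It accepts at most $2^{d-0.6g}$ words of length $n$, including $x$. Counting automata,
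\[
2^np^\omega(x)\le2^{3k_1^2+d-0.6g+1}\le2^{d-g/2}.
\]

We claim that $U=U_n^\pi(k,h_x^\pi(k))$ has at least $2^{d-g/4}$ elements for every $k$.
\begin{itemize}
\item If $k>d$, then $U$ contains all words $w^T$ with $\abs w=d$, each being accepted by a single cycle.
\item If $k_0\le k\le d$, use \eqref{profile} and Lemma \ref{many} with $d'=d-g/5$.
\item If $k<k_0$, then $U$ contains all words of length $n$ accepted by a witness for $h_x^\pi(k)$. Thus, by Theorem \ref{upper} and \eqref{profile},
\[
\log\abs U\ge h_x^\omega(k_0)-1\ge h_x^\pi(k_1)-o(n)\ge d-g/4.
\]
\end{itemize}
Hence $p^\omega(x)\le2^{-g/4}p^\pi(x)$, and we may take $c=1/(4T\ell)$.
\end{proof}

\section{Determinism and structure functions}

Finally we show that for deterministic automata the loss in Theorem \ref{upper} has the right order, even against path counting. The construction uses the index function of one-way communication complexity; see \cite{KNR}.

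\begin{thm}\label{det}
There is a $c>0$ such that for all $t\ge2$ and all integers $q\ge t^{600}$, there are arbitrarily long words $x$ with
\[
h_x^\delta(q^t)\ge h_x^\pi(q)+\frac{c\abs x}{t}.
\]
\end{thm}
\begin{proof}
Let $r=\lfloor\frac12\log q\rfloor$, and let $s$ now be the least power of $2$ with $s\ge6t$. Then $k=q^t$ satisfies $\log k\le sr/2$. Consider the concatenations of $N$ blocks of the form
\[
a_1\cdots a_s\;j\;a_j,\qquad a_1,\dots,a_s\in\{0,1\}^r,
\]
where the index $j$ is written with $\log s$ bits. A block has length $b=sr+\log s+r=O(tr)$.

As in Lemma \ref{flower}, use one cycle for each possible pair $(j,a_j)$. This automaton has at most $bs2^r\le q$ states. At length $Nb$ it accepts exactly our $2^{N(b-r)}$ words, each along one path. So each of them has $h_x^\pi(q)\le N(b-r)$.

Let $m$ be the largest value of $h_x^\delta(k)$ among these words. Some deterministic automaton with at most $k$ states and at most $2^m$ accepting paths accepts at least a fraction $2^{-3k^2}$ of them. Let $u$ be uniform on those it accepts, so that $H(u)\ge N(b-r)-3k^2$. Split the $i$th block of $u$ into $X_i=a_1\cdots a_s$ and $Y_i=j\,a_j$. Let $S_i$ and $W_i$ be the states before and after $X_i$.

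By determinism, $S_i$ is a function of the earlier blocks. Hence
\[
\sum_i\bigl(b-r-H(X_i,Y_i\mid S_i)\bigr)\le3k^2.
\]
The $i$th term is the relative entropy of the law of $(S_i,X_i,Y_i)$ from the law in which $S_i$ is unchanged and the block is uniform and independent of $S_i$. Under the latter law, $j$ is independent of $(X_i,W_i)$, because $W_i$ is a function of $(S_i,X_i)$. So under that law,
\[
I(X_i;Y_i\mid W_i)\ge H(a_j\mid W_i,j)=\frac1s\sum_{l=1}^sH(a_l\mid W_i)\ge r-\frac{\log k}s\ge\frac r2.
\]

All but at most $\sqrt N$ of the relative entropies are at most $3k^2/\sqrt N$. Let $N\to\infty$ with the other parameters fixed. By Pinsker's inequality and the uniform continuity of entropy on a fixed finite set, the actual laws satisfy $\sum_iI(X_i;Y_i\mid W_i)\ge N(r/2-o(1))$. Lemma \ref{cut} gives $m\ge N(b-r)+Nr/3$ for large $N$. Since $Nr=\Omega(Nb/t)$, the theorem follows.
\end{proof}

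\begin{thebibliography}{99}
\bibitem{AB} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28:203--217, 1951.
\bibitem{CKKRS} J. Chen, B. Kjos-Hanssen, I. Koswara, L. Richter and F. Stephan. Languages of words of low automatic complexity are hard to compute. arXiv:2510.07696, 2025.
\bibitem{GKY} M. G\"o\"os, S. Kiefer and W. Yuan. Lower bounds for unambiguous automata via communication complexity. arXiv:2109.09155, 2021.
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.} 45(5):1835--1869, 2016.
\bibitem{HS} J. Hromkovi\v c and G. Schnitger. Ambiguity and communication. arXiv:0902.2140, 2009.
\bibitem{HK} K. Hyde and B. Kjos-Hanssen. Nondeterministic automatic complexity of overlap-free and almost square-free words. \emph{Electron. J. Combin.} 22(3), Paper 3.22, 2015.
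\bibitem{K15} B. Kjos-Hanssen. Kolmogorov structure functions for automatic complexity. arXiv:1409.0584, 2014.
\bibitem{K16} B. Kjos-Hanssen. Few paths, fewer words: model selection with automatic structure functions. arXiv:1608.01399, 2016.
\bibitem{K23} B. Kjos-Hanssen. Conditional automatic complexity and its metrics. arXiv:2308.16292, 2023.
\bibitem{KMR} P. Kothari, R. Meka and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017.
\bibitem{KNR} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity} 8(1):21--49, 1999.
\bibitem{Leung} H. Leung. Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata. \emph{SIAM J. Comput.} 27(4):1073--1082, 1998.
\bibitem{Loth} M. Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.
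\bibitem{SW} J. Shallit and M.-W. Wang. Automatic complexity of strings. \emph{J. Autom. Lang. Comb.} 6(4):537--554, 2001.
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. arXiv:1612.02526, 2016.
\bibitem{VV} N. K. Vereshchagin and P. M. B. Vit\'anyi. Kolmogorov's structure functions and model selection. \emph{IEEE Trans. Inform. Theory} 50(12):3265--3290, 2004.
\bibitem{ZL} J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inform. Theory} 24(5):530--536, 1978.
\end{thebibliography}
\end{document}
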